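# Dimension-Free Slicing of the Cube by Algebraic Hypersurfaces via Torus Incidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the largest area of a real algebraic hypersurface of degree $d$ in the unit cube of $\mathbb R^n$. It is $d\min\{d,\sqrt n\}$. In particular, the area is at most $40d^2$ in every dimension, whereas the classical bound is $nd$. This extends the dimension-free conclusion of Ball's slicing theorem from hyperplanes to all degrees. The proof maps a random two-dimensional torus into the cube and bounds the area by the expected total curvature of a curve on that torus. The same construction gives the Markov inequality $\|\nabla p\|_q\le2\sqrt3\,d^2\|p\|_q$ on $[-1,1]^n$ for all $n$ and all $1\le q<\infty$. Both bounds extend to products of bounded unimodal densities. They yield dimension-free estimates for the roots of equations with nonlinear randomness and for the volume of tubes.

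## 1 Introduction

### 1.1 Problem setting and open questions

For a nonzero real polynomial $p$ in $n$ variables, let $Z(p)\subset\mathbb R^n$ be its zero set, and put
$$
M(n,d)=\sup_{\deg p\le d}\mathcal H^{n-1}\bigl(Z(p)\cap(0,1)^n\bigr).
$$
Hensley (1979) bounded $M(n,1)$ independently of $n$, and Ball (1986) proved that $M(n,1)=\sqrt2$ for $n\ge2$. For Gaussian measure there is a dimension-free bound in every degree: the Gaussian surface area of $\{p>0\}$ is at most $d/\sqrt{2\pi}$ (Kane, 2011). On the cube, the standard estimate counts intersections with lines and gives $M(n,d)\le nd$.

The difficulty is the boundary of the cube. Kane counts zeros along random ellipses whose points are all standard Gaussian. A smooth closed curve in the cube must slow down in the direction normal to a facet as it approaches that facet. It therefore rarely crosses the parts of a hypersurface that run close to a facet, and there are $2n$ facets.

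The same difficulty arises for Markov's inequality. In one variable, $\|p'\|_q\le Cd^2\|p\|_q$ on $[-1,1]$, and the order $d^2$ is sharp (Hille, Szegő and Tamarkin, 1937). Eskenazis and Ivanisvili (2020) asked whether the one-variable order persists in every dimension for Gaussian measure. Kosov (2026) proved this for even integers $q$, both for Gaussian measure and for the cube. These results leave two questions about the cube.

> **Question 1.** *Is $M(n,d)$ bounded independently of $n$, and what is its order in $n$ and $d$?*
>
> **Question 2.** *Does Markov's inequality hold on the cube, with order $d^2$ and a dimension-free constant, for every exponent $q\ge1$?*

Question 1 is the case left between the theorems of Ball and Kane. I do not know of a source that states it as a formal conjecture.

### 1.2 Answers to Questions 1–2

For Question 1, Theorem 3.1 and Proposition 3.2 give, for all $n,d\ge1$,
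$$
2^{-11}\,d\min\{d,\sqrt n\}\;\le\;M(n,d)\;\le\;\min\{40d^2,\;3d\sqrt n\}.
$$
The dimension-free order on the cube is therefore $d^2$, in contrast with the Gaussian order $d$.

For Question 2, Theorem 4.1 gives
$$
\bigl\||\nabla p|\bigr\|_{L^q([-1,1]^n)}\le2\sqrt3\,d^2\,\|p\|_{L^q([-1,1]^n)},\qquad1\le q<\infty .
$$
The constant depends on neither $n$ nor $q$. Corollary 4.2 transfers both upper bounds to products of bounded unimodal densities.

### 1.3 Anti-concentration applications

Section 5 gives two consequences. The first bounds the probability that a one-parameter equation has a root in a short interval, when the equation depends polynomially on random data in a cube. The second shows that a uniform point of the cube lies within distance $\varepsilon$ of a degree-$d$ hypersurface with probability at most $C^d\varepsilon$. Neither bound contains a dimensional factor.

### 1.4 Related work

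**Incidence on the cube.** Wang, Miao, Hu and Liu (2026) study the volume swept out by a moving hyperplane. They first apply the area and coarea formulas to an incidence manifold. They then compare the resulting integrand with a Euclidean norm through a two-dimensional marginal of the cube, which removes a factor $\sqrt n$. Corollary 5.1 uses their incidence computation. Our proof of the area bound has two analogous steps, but we fix the hypersurface and move the point. The new ingredients are a two-parameter motion and the use of curvature as the integrand.

**Areas and tubes.** Guth (2009) and Murdza, Nguyen and Phillips (2024) give dimension-dependent area bounds for algebraic hypersurfaces. The tube estimates of Wongkew (1993) and Lotz (2015) also depend on the dimension. Carbery and Wright (2001) give dimension-free bounds for the volume of $\{|p|\le\varepsilon\}$, but these do not control area.

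**Rotation arguments.** Our bound $3d\sqrt n$ adapts Kane's argument by means of Archimedes' theorem on the sphere. Combining a rotation with Bernstein's inequality is the Maurey–Pisier argument, described by Eskenazis and Ivanisvili (2020). Bounding the total curvature of a real curve by Bézout's theorem is classical; see Risler (2003). The comparison of successive derivatives in Theorem 5.2 follows Kane's strong anti-concentration method for Gaussian polynomials.

Kosov (2026) also treats unimodal products for even $q$. I describe that preprint from memory, and no proof below relies on it.

## 2 Setup and torus incidence

Let $Q=[-1,1]^n$, and let $\sigma$ be the measure $2^{-n}\mathcal H^{n-1}$ restricted to the interior of $Q$. Rescaling gives $M(n,d)=2\sup_p\sigma(Z(p))$. Vectors and tensors carry the Euclidean norm $|\cdot|$. We write $p_i=\partial_ip$, and $\nu=\nabla p/|\nabla p|$ wherever $\nabla p\ne0$.

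A *random great circle* is a curve $\eta(s)=\eta\cos s+\eta'\sin s$, where $(\eta,\eta')$ is a uniformly random orthonormal pair in $\mathbb R^3$. Take $2n$ independent random great circles $\eta_i,\xi_i$. On the flat torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, define
$$
X_i(s,t)=\langle\eta_i(s),\xi_i(t)\rangle,\qquad f(s,t)=p\bigl(X(s,t)\bigr).\tag{1}
$$
If $\deg p\le d$, then $f$ is a trigonometric polynomial of degree at most $d$ in each variable, whatever the value of $n$.

**Lemma 2.1 (Derivatives of the torus).** *The law of $X$ is invariant under translations of $\mathbb T^2$, and $x=X(0,0)$ is uniform on $Q$. Put $r_i=\sqrt{1-x_i^2}$. There are independent uniform angles $\varphi_i,\psi_i$, independent of $x$, such that at $(0,0)$*
$$
\begin{gathered}
\partial_sX_i=r_i\cos\varphi_i,\qquad\partial_tX_i=r_i\cos\psi_i,\qquad\partial_s^2X_i=\partial_t^2X_i=-x_i,\\
\partial_s\partial_tX_i=-x_i\cos\varphi_i\cos\psi_i+\sin\varphi_i\sin\psi_i .
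\end{gathered}
$$

The first derivatives vanish at the facets through the factor $r_i$. The term $\sin\varphi_i\sin\psi_i$ has no such factor, and its sign is independent of the position and the velocities. Curvature detects this term.

Where $\nabla f\neq0$, the level curve of $f$ has curvature
$$
\kappa=\frac{f_{ss}f_t^2-2f_{st}f_sf_t+f_{tt}f_s^2}{|\nabla f|^3}.
$$
Put $\mathcal K=|\kappa|\,|\nabla f|$ at these points, and $\mathcal K=0$ elsewhere.

**Lemma 2.2 (Total curvature).** *Let $f$ be a real trigonometric polynomial of degree at most $d$ in each of two variables. For every $c\in\mathbb R$,*
$$
\int_{\{f=c,\ \nabla f\ne0\}}|\kappa|\,d\mathcal H^1\le8\pi d^2 .
$$

**Lemma 2.3 (Dimension-free curvature comparison).** *For the function $f$ in (1), almost surely,*
$$
\mathbb E\bigl[\mathcal K(0,0)\mid x\bigr]\ge c_0|\nabla p(x)|,\qquad c_0=\frac{2\sqrt2}{9\pi^2}.
$$

**Proof sketch.** Condition on the position and the velocities. The Hessian of $p$ then contributes a constant to the curvature, while $f_{st}$ still contains the symmetric sum $\sum_ip_i\sin\varphi_i\sin\psi_i$. This sum has size comparable to $|\nabla p|$. Its coefficient is typically of order one, because $f_s$ and $f_t$ are independent and identically distributed given $x$. Appendix A proves all three lemmas.

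## 3 The area of an algebraic section

**Theorem 3.1 (Algebraic cube slicing).** *For all $n,d\ge1$,*
$$
M(n,d)\le\min\{40d^2,\;3d\sqrt n\}.
$$

**Proof sketch.** Integrate the curvature over all incidences between the random torus and a level set of $p$. With the torus fixed, Lemma 2.2 bounds the integral above by a multiple of $d^2$. With the point of the cube fixed, Lemma 2.3 bounds it below by a multiple of the area. For the second bound, count zeros along one circle and shrink the hypersurface away from the facets. The full proof is in Appendix B.

**Proposition 3.2 (Sharpness in both parameters).** *For all $n,d\ge1$,*
$$
M(n,d)\ge2^{-11}\,d\min\{d,\sqrt n\}.
$$

*Proof.* Let $r=\min\{d,\lceil\sqrt n\rceil\}$. If $r\le5$, use $d$ parallel coordinate hyperplanes, which have total area $d$. Otherwise put $m=(r+1)^2$ and $k=\lfloor r^2/32\rfloor$. Then $r^2/64\le k\le\min\{n,m/32\}$.

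Let $P_j$ be the Legendre polynomials, normalized by $P_j(1)=1$, and set
$$
h=\frac1m\sum_{j=0}^r(2j+1)P_j,\qquad S(x)=\sum_{i=1}^kh(x_i).
$$
Then $h(1)=1$ and $|h|\le1$ on $[-1,1]$. Under the uniform law, orthogonality gives $\mathbb Eh=\mathbb Eh^2=1/m$.

The interval $J=[1-16/m,1]$ has probability $8/m$, so $h^2\le1/8$ somewhere in $J$. The variation of $h$ on $J$ therefore exceeds $1/2$, and $\mathbb E[|h'|\mathbf 1_J]\ge1/4$.

For $i\le k$, let $B_i$ be the event that $x_j\notin J$ for every $j\le k$ with $j\ne i$, and that $|S(x)-h(x_i)|\le1$. It is independent of $x_i$. A union bound and Chebyshev's inequality give
$$
\mathbb P(B_i)\ge1-\frac{8k}m-\frac km-\frac{k^2}{m^2}\ge\frac12 .
$$
The events $B_i\cap\{x_i\in J\}$ are disjoint. On the $i$th one, $|S|\le2$ and $|\nabla S|\ge|h'(x_i)|$. By the coarea formula,
$$
\int_{-2}^2\sigma(\{S=c\})\,dc=\mathbb E\bigl[|\nabla S|\mathbf 1_{\{|S|\le2\}}\bigr]\ge\frac k8 .
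$$
Hence $\sigma(\{S=c\})\ge k/32$ for a set of levels of positive measure. Choose $\lfloor d/r\rfloor$ distinct such levels $c_l$, and let $p=\prod_l(S-c_l)$. Then $\deg p\le d$ and
$$
2\sigma(Z(p))\ge2\cdot\frac d{2r}\cdot\frac{r^2}{64\cdot32}=2^{-11}dr .\qquad\square
$$

## 4 Markov's inequality and unimodal laws

**Theorem 4.1 (Dimension-free Markov inequality).** *If $\deg p\le d$ and $1\le q<\infty$, then*
$$
\bigl\||\nabla p|\bigr\|_{L^q(Q)}\le2\sqrt3\,d^2\,\|p\|_{L^q(Q)} .
$$

**Proof sketch.** Bernstein's inequality in each variable bounds $f_{st}$ by $d^2f$ in $L^q$. The symmetric part of $f_{st}$ bounds $|\nabla p|$. See Appendix C.1. Polynomials in one variable show that the order $d^2$ cannot be improved.

Call a probability density $\rho$ on $\mathbb R$ *unimodal* if every set $\{\rho>u\}$, $u>0$, is an open interval, possibly empty. This fixes the lower semicontinuous version of the density.

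**Corollary 4.2 (Unimodal product laws).** *Let $\mu$ have density $\prod_i\rho_i(x_i)$, where each $\rho_i$ is unimodal and at most $K$. For every nonzero $p$ of degree at most $d$ and every $1\le q<\infty$,*
$$
\int_{Z(p)}\prod_i\rho_i(x_i)\,d\mathcal H^{n-1}\le K\,M(n,d),\qquad
\bigl\||\nabla p|\bigr\|_{L^q(\mu)}\le4\sqrt3\,Kd^2\|p\|_{L^q(\mu)} .
$$

**Proof sketch.** Write $\mu$ as a mixture of uniform laws on boxes. Given the sampled point, each side of its box has mean length at least $1/K$. See Appendix C.2.

**Example 4.3 (Bounded densities do not suffice).** Let $n\ge2$ and $T=2n^2+1$. Let each $\rho_i$ be the indicator of $(0,\frac1n)\cup(T,T+1-\frac1n)$, and consider the sphere
$$
\sum_i(x_i-T)^2=\Bigl(T-\frac1{2n}\Bigr)^2 .
$$
Whenever all coordinates other than $x_i$ lie in the second interval, this equation has a solution $x_i\in(0,\frac1n)$. The support therefore contains $n$ disjoint pieces of the sphere, each a graph over a box of volume $(1-\frac1n)^{n-1}$. The weighted area is at least $n/e$, although $d=2$ and $K=1$.

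## 5 Anti-concentration applications

### 5.1 Roots of equations with nonlinear randomness

The incidence theorems of Wang et al. (2026) concern equations that are affine in the random vector. Theorem 3.1 allows polynomial dependence.

**Corollary 5.1 (Interval hitting).** *Let $I$ be a nondegenerate compact interval. Let $\Phi(a,y)$ be $C^1$ on $\mathbb R^n\times I$ and polynomial of degree at most $d$ in $a$. Suppose that*
$$
\nabla_a\Phi\ne0\qquad\text{and}\qquad|\partial_y\Phi|\le L|\nabla_a\Phi|
$$
*at every zero of $\Phi$ in $[-R,R]^n\times I$. If $\alpha$ has a density supported on $[-R,R]^n$ and bounded by $A(2R)^{-n}$, then*
$$
\mathbb P\bigl(\exists y\in I:\Phi(\alpha,y)=0\bigr)\le\frac{20ALd^2}R\,|I| .
$$

**Proof sketch.** The swept volume is at most the time integral of normal speed times area. See Appendix D.1.

### 5.2 Distance to a hypersurface

**Theorem 5.2 (Dimension-free tubes).** *There is a universal constant $C$ with the following property. If $x$ is uniform on $Q$ and $p\neq0$ has degree at most $d$, then for every $\varepsilon>0$,*
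$$
\mathbb P\bigl(\operatorname{dist}(x,Z(p))\le\varepsilon\bigr)\le C^d\varepsilon .
$$

**Proof sketch.** The level sets of $p/|\nabla p|$ lie in hypersurfaces of degree at most $2d$. Theorem 3.1 therefore controls the event that this ratio is small, except where the Hessian is much larger than the gradient. Induction on the degree handles the exception. See Appendix D.2.

## 6 Conclusion

A random torus of inner products has uniform marginals on the cube, and its mixed derivative does not degenerate at the facets. This gives the order $d\min\{d,\sqrt n\}$ for the largest algebraic section, and the order $d^2$ in Markov's inequality for every $q\ge1$. The numerical constants are not optimized. I do not know whether the factor $C^d$ in Theorem 5.2 can be reduced to $Cd^2$.

# Appendix

The area and coarea formulas are used as in Federer (1969, Section 3.2).

We also use one moment estimate repeatedly. Let $Y=\sum_iY_i$, where the $Y_i$ are independent and symmetric with $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$, and normalize so that $\mathbb EY^2=1$. Expanding the fourth power gives $\mathbb EY^4\le3$. Two applications of Cauchy–Schwarz then give
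$$
\mathbb E|Y|^3\le\sqrt3,\qquad\mathbb E|Y|\ge\frac1{\mathbb E|Y|^3}\ge\frac1{\sqrt3}.\tag{2}
$$
The hypothesis holds for multiples of $\cos\varphi$, of a uniform variable on $[-1,1]$, and of $\sin\varphi\sin\psi$. The respective ratios $\mathbb EY_i^4/(\mathbb EY_i^2)^2$ are $3/2$, $9/5$ and $9/4$.

## A Proofs of the incidence lemmas

### A.1 Derivatives of the torus

*Proof of Lemma 2.1.* The coordinates are independent, so we drop the index $i$. For each $s$, the pair $(\eta(s),\dot\eta(s))$ is orthonormal and has a rotation-invariant law. It therefore has the same law as $(\eta,\eta')$. The same holds for $\xi$, which proves translation invariance. By Archimedes' theorem, $x=\langle\eta,\xi\rangle$ is uniform on $[-1,1]$.

Condition on $\eta$ and $\xi$, which are almost surely not parallel. Let $e$ be a unit vector orthogonal to both, and put
$$
a=\frac{\xi-x\eta}r,\qquad b=\frac{\eta-x\xi}r .
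$$
Then $(a,e)$ and $(b,e)$ are orthonormal bases of $\eta^\perp$ and $\xi^\perp$. Hence
$$
\eta'=a\cos\varphi+e\sin\varphi,\qquad\xi'=b\cos\psi+e\sin\psi,
$$
where $\varphi$ and $\psi$ are conditionally independent and uniform.

The derivatives $\partial_sX$, $\partial_tX$ and $\partial_s\partial_tX$ equal $\langle\eta',\xi\rangle$, $\langle\eta,\xi'\rangle$ and $\langle\eta',\xi'\rangle$. The stated formulas follow from $\langle a,\xi\rangle=\langle\eta,b\rangle=r$ and $\langle a,b\rangle=-x$. The pure second derivatives follow from $\ddot\eta=-\eta$ and $\ddot\xi=-\xi$. $\square$

Let $\mathcal F$ be the $\sigma$-field generated by $x$ and all the variables $\cos\varphi_i,\cos\psi_i$. By the chain rule, at $(0,0)$,
$$
f_s=\sum_ip_ir_i\cos\varphi_i,\qquad f_t=\sum_ip_ir_i\cos\psi_i,\tag{3}
$$
and $f_{ss},f_{tt}$ are $\mathcal F$-measurable. Moreover,
$$
f_{st}=B+W,\qquad W=\sum_ip_i\sin\varphi_i\sin\psi_i,\tag{4}
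$$
where
$$
B=\sum_{i,j}(\partial_i\partial_jp)\,r_ir_j\cos\varphi_i\cos\psi_j-\sum_ip_ix_i\cos\varphi_i\cos\psi_i
$$
is $\mathcal F$-measurable. Given $\mathcal F$, the numbers $w_i=|\sin\varphi_i\sin\psi_i|$ are fixed, and the signs of $\sin\varphi_i\sin\psi_i$ are independent and uniform.

### A.2 Total curvature

*Proof of Lemma 2.2.* The tangent direction, viewed in $\mathbb R/\pi\mathbb Z$, turns at speed $|\kappa|$ along the curve. Apply the area formula on the part of the curve where $\kappa\ne0$. It gives
$$
\int|\kappa|\,d\mathcal H^1=\int_0^\pi N(\theta)\,d\theta,
$$
where $N(\theta)$ counts the points with $\kappa\ne0$ whose tangent is parallel to $v=(\cos\theta,\sin\theta)$.

Each such point solves
$$
f-c=0,\qquad\partial_vf=0 .
$$
In the frame $(v,v^\perp)$, the Jacobian determinant of this system has absolute value $|\nabla f|\,|\partial_v^2f|=|\kappa|\,|\nabla f|^2$, which is nonzero. The point is therefore isolated even among complex solutions.

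Substitute $z=e^{\mathrm is}$ and $w=e^{\mathrm it}$, and multiply both equations by $z^dw^d$. This gives two polynomials of bidegree at most $(2d,2d)$. By Bézout's theorem on $\mathbb P^1\times\mathbb P^1$, polynomials of bidegrees $(a,b)$ and $(a',b')$ have at most $ab'+a'b$ isolated common zeros. Thus $N(\theta)\le8d^2$. $\square$

### A.3 The curvature comparison

*Proof of Lemma 2.3.* Fix an interior point $x$ with $\nabla p(x)\ne0$. All expectations in this proof are conditional on $x$. By (3), $f_s$ and $f_t$ are almost surely nonzero. Put
$$
G=\frac{2f_sf_t}{f_s^2+f_t^2}.
$$
By (4), $\mathcal K=|B'-GW|$ with $B'$ and $G$ both $\mathcal F$-measurable. Since $W$ is symmetric given $\mathcal F$, the triangle inequality gives
$$
\mathbb E[\mathcal K\mid\mathcal F]\ge|G|\;\mathbb E\bigl[|W|\mid\mathcal F\bigr].
$$

Khinchin's inequality with the constant of Szarek (1976) states that $\mathbb E|\sum_i\pm c_i|\ge|c|/\sqrt2$ for independent uniform signs. Since $\sum_i\nu_i^2=1$, it follows that
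$$
\mathbb E\bigl[|W|\mid\mathcal F\bigr]\ge\frac{|\nabla p|}{\sqrt2}\Bigl(\sum_i\nu_i^2w_i^2\Bigr)^{1/2}\ge\frac{|\nabla p|}{\sqrt2}\sum_i\nu_i^2w_i .
$$
It now suffices to prove $\mathbb E[|G|w_i]\ge4/(9\pi^2)$ for each $i$.

We have $\mathbb Ew_i=4/\pi^2$. Let $\widetilde{\mathbb E}$ denote expectation under the law tilted by $w_i/\mathbb Ew_i$. The angles remain independent under this law. The variables $\cos\varphi_i$ and $\cos\psi_i$ become uniform on $[-1,1]$, and the other angles keep their laws.

Hence $U=f_s$ and $V=f_t$ are still independent and identically distributed. They satisfy (2) after a common normalization, which does not change $G$. By Cauchy–Schwarz,
$$
\widetilde{\mathbb E}|G|\ge\frac{2\bigl(\widetilde{\mathbb E}|UV|\bigr)^2}{\widetilde{\mathbb E}\bigl[|UV|(U^2+V^2)\bigr]}
=\frac{\bigl(\widetilde{\mathbb E}|U|\bigr)^3}{\widetilde{\mathbb E}|U|^3}\ge\frac19 .
$$
Therefore $\mathbb E[|G|w_i]=(4/\pi^2)\,\widetilde{\mathbb E}|G|\ge4/(9\pi^2)$. $\square$

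## B Proof of the area bound

### B.1 From averaged levels to the zero level

We may assume that $p$ is nonconstant and square-free, since deleting repeated factors preserves $Z(p)$ and does not raise the degree. The algebraic set $\{p=0,\ \nabla p=0\}$ then has dimension at most $n-2$, so it is $\sigma$-null.

**Lemma B.1.** *Let $h\ge0$ be continuous on $\Omega=\operatorname{int}Q\cap\{\nabla p\ne0\}$ and zero elsewhere. Suppose that*
$$
\mathbb E\bigl[g(p(x))\,h(x)\,|\nabla p(x)|\bigr]\le b\int_{\mathbb R}g
$$
*for every Borel function $g\ge0$. Then $\int_{Z(p)}h\,d\sigma\le b$.*

*Proof.* Let $0\le\chi\le1$ be continuous with compact support in $\Omega$. By the coarea formula, $\int_{\{p=c\}}\chi h\,d\sigma\le b$ for almost every $c$. By the implicit function theorem and a partition of unity, this integral is continuous in $c$. The inequality therefore holds at $c=0$. Now let $\chi$ increase to $\mathbf 1_\Omega$. $\square$

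### B.2 The bound $40d^2$

Let $g\ge0$ be Borel. For every realization of $X$, the coarea formula on $\mathbb T^2$ and Lemma 2.2 give
$$
\int_{\mathbb T^2}g(f)\,\mathcal K\,ds\,dt
=\int_{\mathbb R}g(c)\int_{\{f=c,\ \nabla f\ne0\}}|\kappa|\,d\mathcal H^1\,dc
\le8\pi d^2\int g .
$$
By translation invariance, the left side has expectation $4\pi^2\,\mathbb E[g(p(x))\mathcal K(0,0)]$. Lemma 2.3 therefore gives
$$
\mathbb E\bigl[g(p(x))\,|\nabla p(x)|\bigr]\le\frac{2d^2}{\pi c_0}\int g=\frac{9\pi}{\sqrt2}\,d^2\int g .
$$
Since $9\pi/\sqrt2<20$, Lemma B.1 yields
$$
\sigma(Z(p))\le20d^2.\tag{5}
$$
Hence $M(n,d)\le40d^2$.

### B.3 The bound $3d\sqrt n$

For $n=1$ there are at most $d$ zeros, so assume $n\ge2$. A nonconstant trigonometric polynomial of degree at most $d$ takes each value at most $2d$ times per period. Thus
$$
\int_0^{2\pi}g(f(s,0))\,|f_s(s,0)|\,ds\le2d\int g ,
$$
and this also holds when $f(\cdot,0)$ is constant. By (2) and (3),
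$$
\mathbb E\bigl[|f_s(0,0)|\mid x\bigr]\ge\frac1{\sqrt6}\Bigl(\sum_ir_i^2p_i^2\Bigr)^{1/2}.
$$
Taking expectations and applying Lemma B.1 gives
$$
\int_{Z(p)}\Bigl(\sum_i(1-x_i^2)\nu_i^2\Bigr)^{1/2}d\sigma\le\frac{\sqrt6}\pi\,d .\tag{6}
$$

Apply (6) to $p(x/\lambda)$, where $\lambda^2=1-1/n$. On $\lambda Q$ the integrand is at least $n^{-1/2}$. The part of the new zero set in the interior of $\lambda Q$ has measure
$$
\lambda^{n-1}\sigma(Z(p))\ge e^{-1/2}\sigma(Z(p)).
$$
Therefore
$$
2\sigma(Z(p))\le\frac{2\sqrt{6e}}\pi\,d\sqrt n\le3d\sqrt n .
$$
This completes the proof of Theorem 3.1. $\square$

## C Proofs of the Markov and product-law bounds

### C.1 The Markov inequality

*Proof of Theorem 4.1.* The Bernstein–Zygmund inequality (Zygmund, 1959, Chapter X) states that
$$
\|T'\|_{L^q(0,2\pi)}\le d\,\|T\|_{L^q(0,2\pi)}
$$
for every trigonometric polynomial $T$ of degree at most $d$ and every $q\ge1$. Apply it to $f$ in $t$ and to $f_t$ in $s$. Taking expectations and using translation invariance gives
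$$
\mathbb E|f_{st}(0,0)|^q\le d^{2q}\,\mathbb E|p(x)|^q .
$$

By convexity, $|W|^q\le\frac12(|B+W|^q+|B-W|^q)$. Since $W$ is symmetric given $\mathcal F$, (4) gives $\mathbb E|W|^q\le\mathbb E|f_{st}(0,0)|^q$.

Finally, $\mathbb E[W^2\mid x]=|\nabla p(x)|^2/4$. By Jensen's inequality and (2),
$$
\mathbb E\bigl[|W|^q\mid x\bigr]\ge\Bigl(\frac{|\nabla p(x)|}{2\sqrt3}\Bigr)^q .
$$
Combining the three inequalities proves the theorem. $\square$

### C.2 Unimodal products

*Proof of Corollary 4.2.* For $u\in(0,\infty)^n$, let $B_u=\prod_i\{\rho_i>u_i\}$. Let $\ell_i(u_i)$ be the length of the $i$th factor, and put $D_u=\operatorname{diag}(\ell_i(u_i))$. Then
$$
\int\mathbf 1_{B_u}(x)\,du=\prod_j\rho_j(x_j),\qquad\int\operatorname{vol}(B_u)\,du=1 .
$$
For $0\le v\le K$ we have $\min\{\rho_i,v\}\ge\rho_iv/K$, so
$$
\int_0^v\ell_i(u_i)\,du_i=\int\min\{\rho_i,v\}\ge\frac vK .
$$
Taking $v=\rho_i(x_i)$ gives
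$$
\int\ell_i(u_i)\,\mathbf 1_{B_u}(x)\,du\ge\frac1K\prod_j\rho_j(x_j).\tag{7}
$$

For the area bound, take $p$ square-free. The diagonal affine map from a nonempty box $B_u$ onto $(0,1)^n$ multiplies the area element of $Z(p)$ by $|D_u\nu|/\operatorname{vol}(B_u)$. Since $|D_u\nu|\ge\langle D_u\nu,\nu\rangle$,
$$
\int_{Z(p)\cap B_u}\sum_i\ell_i(u_i)\,\nu_i^2\,d\mathcal H^{n-1}\le M(n,d)\operatorname{vol}(B_u).
$$
Integrating in $u$ and using (7) proves the first bound.

For the second bound, let $p$ be arbitrary. Rescaling Theorem 4.1 gives
$$
\int_{B_u}|D_u\nabla p|^q\,dx\le(4\sqrt3\,d^2)^q\int_{B_u}|p|^q\,dx .
$$
Integrate in $u$. For each fixed $x$, Jensen's inequality and (7) give
$$
\int|D_u\nabla p(x)|^q\,\mathbf 1_{B_u}(x)\,du\ge K^{-q}|\nabla p(x)|^q\prod_j\rho_j(x_j),
$$
and the second bound follows. $\square$

## D Proofs of the anti-concentration applications

### D.1 Interval hitting

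*Proof of Corollary 5.1.* We use the incidence computation of Wang et al. (2026, Appendix A.1). Since $\nabla_a\Phi\ne0$ at the zeros in the cube, no $\Phi(\cdot,y)$ is the zero polynomial. Roots at the endpoints of $I$, and points $a$ on the boundary of the cube, therefore contribute probability zero.

The zero set of $\Phi$ in $(-R,R)^n\times\operatorname{int}I$ is a $C^1$ hypersurface. Its projections to $a$ and to $y$ have Jacobians $|\partial_y\Phi|/|\nabla\Phi|$ and $|\nabla_a\Phi|/|\nabla\Phi|$, respectively. By the area and coarea formulas, its projection to $a$ has volume at most
$$
\int_I\int_{Z(\Phi(\cdot,y))\cap(-R,R)^n}\frac{|\partial_y\Phi|}{|\nabla_a\Phi|}\,d\mathcal H^{n-1}\,dy\le L|I|\cdot40d^2(2R)^{n-1}.
$$
Multiplying by the density bound $A(2R)^{-n}$ proves the claim. $\square$

### D.2 Tubes

*Proof of Theorem 5.2.* Let $a_d\in[0,\infty]$ be the least constant such that
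$$
\mathbb P\bigl(|F(x)|<\varepsilon|DF(x)|\bigr)\le a_d\,\varepsilon
$$
for all $n$, all $\varepsilon>0$, and all vector-valued polynomials $F$ of degree at most $d$. Clearly $a_0=0$. We bound $a_d$ by induction.

*Scalar polynomials.* Let $u$ be nonconstant of degree at most $d$. On $\{\nabla u\ne0\}$, put $\tau=u/|\nabla u|$ and $e=\nabla u/|\nabla u|$. The level set $\{\tau=c\}$ lies in the zero set of $u^2-c^2|\nabla u|^2$. This polynomial is nonzero, because $u^2$ has the larger degree. The coarea formula and (5) give
$$
\mathbb E\bigl[|\nabla\tau|\,\mathbf 1_{\{|\tau|<\varepsilon\}}\bigr]\le2\varepsilon\cdot20(2d)^2=160d^2\varepsilon .
$$
Direct differentiation gives
$$
\langle\nabla\tau,e\rangle=1-\tau\,\frac{\langle D^2u\,e,e\rangle}{|\nabla u|}.
$$
Thus, wherever $|\tau|<\varepsilon$, either $|\nabla\tau|\ge\frac12$ or $|\nabla u|<2\varepsilon|D^2u|$. It follows that
$$
\mathbb P\bigl(|u|<\varepsilon|\nabla u|\bigr)\le(320d^2+2a_{d-1})\,\varepsilon .\tag{8}
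$$
For constant $u$ the event is empty, so (8) holds in that case too.

*Vector-valued polynomials.* Put $u=\langle\gamma,F\rangle$, where $\gamma$ is an independent standard Gaussian vector. Fix $x$ with $|F(x)|<\varepsilon|DF(x)|$.

The variable $|\nabla u(x)|^2$ has mean $|DF(x)|^2$ and second moment at most $3|DF(x)|^4$. By the Paley–Zygmund inequality, $|\nabla u(x)|\ge|DF(x)|/2$ with probability at least $3/16$. By Chebyshev's inequality, $|u(x)|>4|F(x)|$ with probability at most $1/16$. Hence $|u(x)|<8\varepsilon|\nabla u(x)|$ with probability at least $1/8$ over $\gamma$.

Fubini's theorem and (8) now give
$$
a_d\le64\,(320d^2+2a_{d-1}).
$$
Therefore $a_d\le C_1^d$ for a universal constant $C_1$.

*Distance to the zero set.* Outside an event of probability at most $2\varepsilon\sum_{k\le d}a_k\le C^d\varepsilon$, we have $p(x)\ne0$ and
$$
|D^{k+1}p(x)|\le\frac{|D^kp(x)|}{2\varepsilon}\qquad(0\le k<d).
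$$
At such a point, Taylor's formula gives, for every $v$ with $|v|\le\varepsilon$,
$$
|p(x+v)-p(x)|\le|p(x)|\sum_{k\ge1}\frac{2^{-k}}{k!}<|p(x)| .
$$
Thus $p$ has no zero within distance $\varepsilon$ of $x$. $\square$
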